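# A Square-Root Law for Tuy's Algorithm in Reverse Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations of Tuy's outer approximation algorithm for minimizing a convex function over a convex set $D\subset R^n$ under one reverse convex constraint. The dimension $n\ge 2$ is fixed, and the usual interior point is assumed to exist. Let $\kappa\ge1$ bound the growth rate of the optimal value when the reverse constraint is tightened by $\epsilon$ or more. We show that tolerance $\epsilon$ is reached in $O(\sqrt{\kappa}\,\epsilon^{-(n-1)/2})$ iterations, and that this order is exact in the worst case for $\kappa$ up to order $1/\epsilon$. For problems that are stable with Hölder exponent $\theta$, the worst-case exponent of $1/\epsilon$ is $(n-\theta)/2$. If $D$ is a polyhedron with a bounded number of facets, it is $\max\{(n-1)/2,\ n/2-\theta\}$, and this value is attained by a single problem over a cube. Thus, stability alone does not make the algorithm as fast as outer approximation for convex maximization.

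**Key Words.** Reverse convex constraints, outer approximation methods, stability, iteration complexity, polyhedral approximation.

## 1. Introduction

We study the problem

$$\text{(P)}\qquad \text{minimize } f(x),\qquad \text{s.t. } h(x)\le 0,\quad g(x)\ge 0,$$

where $f,g,h$ are finite convex functions on $R^n$, $n\ge2$. Let $\alpha$ be its optimal value, and write

$$D=\{x:h(x)\le0\},\qquad D_b=\{x\in D: f(x)\le b\},\qquad G=\{x:g(x)<0\}.$$

Denote by $\mathrm P_t$ the problem in which $g(x)\ge 0$ is tightened to $g(x)\ge t$. Tuy (Ref. 1) calls P *stable* if $\inf \mathrm P_t\to\alpha$ as $t\downarrow0$. He showed that, in a stable problem, a feasible point with value $b$ is optimal exactly when the maximum of $g$ over $D_b$ is zero. His main algorithm maximizes $g$ over polytopes enclosing $D_b$, and lowers $b$ whenever a better feasible point appears.

In his concluding section, Tuy suggests informally that this algorithm has the same complexity as outer approximation for convex maximization (see, e.g., Ref. 2). There is, however, a difference between the two. In convex maximization, the set being approximated is fixed. Here it shrinks, and old cuts become loose. How far it can still shrink at a given accuracy is precisely what stability controls. We therefore ask: *how does the number of iterations depend on the degree of stability, and when is it of the same order as for convex maximization?*

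The convergence of this algorithm and its variants has been studied by Horst and Tuy (Ref. 3), Tuy (Ref. 4), and Bigi, Frangioni, and Zhang (Ref. 5). Zhang (Ref. 6) treats problems without a regularity hypothesis. Rates are available when the object to be approximated is fixed. Dudley (Ref. 7) and Bronshtein and Ivanov (Ref. 8) showed that a convex body can be approximated within $\epsilon$ by a polytope with $O(\epsilon^{-(n-1)/2})$ facets or vertices, and Kamenev obtained this order for adaptive schemes (see Ref. 9). For minimizing a difference of convex functions over a convex set, rates based on polyhedral models of one component were given by Pirani and Ulus (Ref. 10) and Pirani (Ref. 11). These results involve neither a moving level nor stability. We know of no earlier sharp iteration bound for the algorithm of Ref. 1.

Let $N(\epsilon)$ be the number of cuts made before Tuy's stopping rule with tolerance $\epsilon$ is met. Let $\kappa\ge1$ be such that $\inf \mathrm P_t-\alpha\le\kappa t$ for $t\ge\epsilon$, values above the starting level being truncated. Our main result is

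$$N(\epsilon)\le C\sqrt{\kappa}\;\epsilon^{-(n-1)/2},$$

together with a matching worst-case lower bound. When $D$ is a polyhedron with a bounded number of facets and $n\ge3$, the exact factor is $1+\kappa\sqrt\epsilon$ instead of $\sqrt\kappa$. The resulting worst-case exponents of $1/\epsilon$ are as follows.

| Information on $\inf \mathrm P_t-\alpha$ | General $D$ | Boundedly many facets |
|---|---|---|
| $O(t)$ | $(n-1)/2$ | $(n-1)/2$ |
| $O(t^\theta)$, $1/2\le\theta<1$ | $(n-\theta)/2$ | $(n-1)/2$ |
| $O(t^\theta)$, $0<\theta<1/2$ | $(n-\theta)/2$ | $n/2-\theta$ |
| stability only, or none | $n/2$ | $n/2$ |

The exponent for convex maximization is $(n-1)/2$. For general $D$, our extremal problem depends on $\epsilon$. In the last column, each exponent is attained by one fixed problem.

The upper bounds use the projection onto a large sphere from Refs. 7 and 8, together with Minty's device (Ref. 12) of adding a subgradient to its base point. The new step is to weight each subgradient of $f$ by the level at which it was computed. This is what produces the square root. The lower bounds come from problems in which the level can fall only by small steps, and a long boundary has to be cut afresh as it falls.

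Section 2 gives the assumptions and recalls the algorithm. Section 3 contains the counting argument, which is applied to general constraints in Section 4 and to linear constraints in Section 5. In Section 6, we construct the slow problems. In Section 7, we deduce that the bounds are sharp.

## 2. Basic Assumptions

We are given a point $\bar x^1\in D$ with $g(\bar x^1)=0$, its value $\alpha_1=f(\bar x^1)$, and a polytope $S_1\supset D_{\alpha_1}$. Throughout, we assume the following:

(i) $f(0)\le\alpha-1$, $g(0)\le-1$, $h(0)\le-1$;

(ii) $S_1$ lies in the ball $|x|\le R$, and all subgradients of $f,g,h$ at points of this ball have norm at most $L$.

The convergence proof in Ref. 1 uses a point $w$ with $f(w)<\alpha$, $g(w)<0$, $h(w)<0$. Assumption (i) results from moving $w$ to the origin and multiplying $f,g,h$ by positive constants, which does not affect the course of the algorithm. Assumption (ii) only names two constants.

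Put $M=LR$. Then $M\ge1$ and $\alpha_1-\alpha\le M$. The letters $C,c$ denote positive constants that depend only on $n,R,L$ and may change from line to line.

**Algorithm 2.1** (Ref. 1, Algorithm 7.1). At iteration $k=1,2,\dots$, choose a maximizer $z^k$ of $g$ over $S_k$, and put $e_k=g(z^k)$. Stop if $e_k=0$. Otherwise, let $x^k$ be the unique zero of $\max\{f-\alpha_k,\,g\}$ on the segment $[0,z^k]$.

(a) *Objective cut.* If $x^k\in D$, take $p^k\in\partial f(x^k)$ and $l_k(x)=\langle p^k,x-x^k\rangle$.

(b) *Constraint cut.* If $x^k\notin D$, take $p^k\in\partial h(x^k)$ and $l_k(x)=\langle p^k,x-x^k\rangle+h(x^k)$.

Put $S_{k+1}=\{x\in S_k:l_k(x)\le0\}$. If $x^k\in D$ and $g(x^k)=0$, put $\bar x^{k+1}=x^k$; if not, keep $\bar x^{k+1}=\bar x^k$. The new *level* is $\alpha_{k+1}=f(\bar x^{k+1})$.

The numbers $e_k$ are nonincreasing and at most $M$. The practical stopping rule of Ref. 1, Remark 7.1, is $e_k<\epsilon$. Accordingly, we define

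$$N(\epsilon)=\#\{k:e_k\ge\epsilon\}.$$

We count iterations only, and not the work of solving the subproblems. All upper bounds hold for every choice of $z^k$ and $p^k$.

**Definition 2.1.** The *modulus of stability* and the *condition number at tolerance* $\epsilon$ are

$$\omega(t)=\min\{\inf \mathrm P_t,\ \alpha_1\}-\alpha,\qquad \kappa(\epsilon)=\max\Big\{1,\ \sup_{t\ge\epsilon}\omega(t)/t\Big\}.$$

Always $0\le\omega\le M$. If $\alpha_1>\alpha$, then P is stable if and only if $\omega(t)\to0$ as $t\downarrow 0$. If $\alpha_1=\alpha$, then $\omega=0$ and the level never moves. In that case, Algorithm 2.1 is an ordinary outer approximation method for maximizing $g$ over the fixed set $D_\alpha$.

**Lemma 2.1.** For every $k$, we have $\alpha\le\alpha_{k+1}\le\alpha_k$, $D_{\alpha_k}\subset S_k$, and $l_k(0)\le-1$. At an objective cut, $f(x^k)=\alpha_{k+1}$. Moreover,

$$e_k<t\quad\text{implies}\quad \alpha_k\le\alpha+\omega(t).\tag{1}$$

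**Proof.** Each $\bar x^k$ is feasible, and $f(x^k)\le\alpha_k$. This gives the first inequalities. At an objective cut, either $g(x^k)=0$ and $x^k$ becomes the incumbent, or $f(x^k)=\alpha_k=\alpha_{k+1}$. Hence $l_k\le f-\alpha_{k+1}$ in case (a), while $l_k\le h$ in case (b). This yields $l_k(0)\le-1$ and, by induction, $D_{\alpha_k}\subset S_k$. Finally, if $e_k<t$, then no point of $D_{\alpha_k}$ is feasible for $\mathrm P_t$, so $\alpha_k\le\inf \mathrm P_t$. □

Define the *depth* $\tau_k\in(0,1)$ by $x^k=(1-\tau_k)z^k$, and put

$$A_{jk}=\langle p^j,x^j-x^k\rangle .$$

**Lemma 2.2.** We have

$$\tau_k\ge e_k/M,\qquad -M\tau_k\le g(x^k)\le0.\tag{2}$$

Let $j<k$. If both iterations make constraint cuts, then

$$A_{jk}+A_{kj}\ge\tau_k.\tag{3}$$

If both make objective cuts, then $d=f(x^j)-f(x^k)$ is nonnegative, and

$$A_{jk}\ge\max\{\tau_k,d\},\qquad A_{kj}\ge-d.\tag{4}$$

**Proof.** The relations $g(z^k)-g(x^k)\le M\tau_k$ and $g(x^k)\le0<g(z^k)$ give (2). Since $l_j(z^k)\le0$,

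$$l_j(x^k)=(1-\tau_k)l_j(z^k)+\tau_kl_j(0)\le-\tau_k.$$

For constraint cuts, this reads $A_{jk}\ge\tau_k+h(x^j)$. Adding $A_{kj}\ge h(x^k)-h(x^j)$ and using $h(x^k)>0$, we get (3). For objective cuts, it reads $A_{jk}\ge\tau_k$. The rest of (4) is the subgradient inequality, and $d=\alpha_{j+1}-\alpha_{k+1}\ge 0$. □

## 3. Counting Cuts near the Boundary of G

By (2), cuts of small depth are made close to $\partial G$. The next lemma turns this fact into a saving of one dimension.

**Lemma 3.1.** Let $0<\tau\le1$. Any family of pairs $(x^k,q^k)$ with

$$|x^k|\le R,\qquad |q^k|\le2L,\qquad -2M\tau\le g(x^k)\le0$$

can be divided into at most $C\tau^{-(n-1)/2}$ classes, within each of which

$$\langle q^j-q^k,x^j-x^k\rangle\le\tau/2.\tag{5}$$

**Proof.** If $\tau>1/(4M)$, divide the ball $|x|\le R$ into at most $C$ sets of diameter at most $\tau/(8L)$, and classify by $x^k$.

Let now $\tau\le1/(4M)$, and take $v^k\in\partial g(x^k)$. Since

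$$\langle v^k,x^k\rangle\ge g(x^k)-g(0)\ge1/2,$$

we have $|v^k|\ge1/(2R)$. Put $T=R+2L$. There is $s_k\in[0,4RT]$ such that

$$\xi^k=x^k+q^k+s_kv^k$$

has norm $T$. The subgradient inequality gives

$$\langle s_jv^j-s_kv^k,x^j-x^k\rangle\ge(s_j-s_k)\big(g(x^j)-g(x^k)\big)\ge-4RT\,|g(x^j)-g(x^k)|.$$

Apply $4\langle y,y'\rangle\le|y+y'|^2$ with $y=x^j-x^k$ and $y+y'=\xi^j-\xi^k$. We obtain

$$\langle q^j-q^k,x^j-x^k\rangle\le\tfrac14|\xi^j-\xi^k|^2+4RT\,|g(x^j)-g(x^k)|.$$

Divide the sphere of radius $T$ into at most $C\tau^{-(n-1)/2}$ sets of diameter at most $\sqrt\tau$. Divide $[-2M\tau,0]$ into at most $C$ intervals of length at most $\tau/(16RT)$. Classifying by the positions of $\xi^k$ and $g(x^k)$ gives (5). □

**Proposition 3.1.** Let $0<\tau\le1$, and consider the iterations with $\tau\le\tau_k<2\tau$.

(a) At most $C\tau^{-(n-1)/2}$ of them make constraint cuts.

(b) For any real $b$ and any $W>0$, at most

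$$C\tau^{-(n-1)/2}\big(1+\sqrt{W/\tau}\big)$$

of them make objective cuts with $b\le f(x^k)\le b+W$.

**Proof.** (a) By (2), Lemma 3.1 applies with $q^k=p^k$. The left side of (5) is then $A_{jk}+A_{kj}$. By (3), no class has two members.

(b) Apply Lemma 3.1 with

$$q^k=\mu_kp^k,\qquad \mu_k=1+\big(f(x^k)-b\big)/W\in[1,2].$$

For $j<k$, with $d$ as in (4), we have

$$\langle q^j-q^k,x^j-x^k\rangle=(\mu_j-\mu_k)A_{jk}+\mu_k(A_{jk}+A_{kj})\ge \frac{d^2}{W}+\max\{\tau-d,0\}.$$

If $j$ and $k$ belong to the same class, then (5) forces

$$\tau/2\le d\le\sqrt{W\tau/2}.$$

Thus, the values $f(x^k)$ in one class are at least $\tau/2$ apart and lie in an interval of length $\sqrt{W\tau/2}$. The class therefore has at most $1+\sqrt{2W/\tau}$ members. □

## 4. Upper Bound: General Convex Constraints

For $\delta>0$, let $E(\delta)=\{k:\delta\le e_k<2\delta\}$. This set is empty for $\delta>M$, and

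$$N(\epsilon)=\sum_{i\ge0}\#E(2^i\epsilon).\tag{6}$$

**Theorem 4.1.** Assume (i) and (ii). Whether or not P is stable, for every $\epsilon>0$,

$$N(\epsilon)\le C\sqrt{\kappa(\epsilon)}\;\epsilon^{-(n-1)/2}.\tag{7}$$

**Proof.** Let $k\in E(\delta)$. By (2), $\tau_k\ge\delta/M$. If the cut is an objective cut, then Lemma 2.1 gives

$$\alpha\le f(x^k)\le\alpha+\omega(2\delta).\tag{8}$$

Apply Proposition 3.1 with $b=\alpha$ and $W=\delta+\omega(2\delta)$, for each of the scales

$$\tau=2^\nu\delta/M\le1,\qquad \nu=0,1,\dots.\tag{9}$$

The resulting series are geometric, and so

$$\#E(\delta)\le C\delta^{-(n-1)/2}\sqrt{1+\omega(2\delta)/\delta}.$$

For $\delta\ge\epsilon$, we have $\omega(2\delta)/\delta\le2\kappa(\epsilon)$. Summation in (6) gives (7). □

**Corollary 4.1.** Always $N(\epsilon)\le C\epsilon^{-n/2}$. If $\omega(t)\le Ht^\theta$ for all $t>0$, where $0<\theta\le1$, then

$$N(\epsilon)=O\big(\epsilon^{-(n-\theta)/2}\big),\qquad \alpha_k-\alpha=O\big(k^{-2\theta/(n-\theta)}\big),$$

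with constants depending only on $n,R,L,H$.

**Proof.** We may suppose $\epsilon\le M$. In general, $\kappa(\epsilon)\le M/\epsilon$; under the Hölder condition, $\kappa(\epsilon)\le\max\{1,H\epsilon^{\theta-1}\}$. This gives both bounds on $N$. If $e_k>0$, then $k\le N(e_k)$, so $e_k=O(k^{-2/(n-\theta)})$. Finally, (1) yields $\alpha_k-\alpha\le He_k^\theta$. □

## 5. Upper Bound: Linear Constraints

We shall see that the objective cuts in excess of $O(\epsilon^{-(n-1)/2})$ are all made close to the boundary of $D$. When this boundary consists of few flat pieces, they can be counted more precisely.

**Lemma 5.1.** Let $0<\tau\le1$, $\eta=\tau/16$, and $W\ge0$. Consider a set of objective cuts with $\tau_k\ge\tau$. Suppose that their points $x^k$ lie between two parallel hyperplanes at distance $\eta/L$, and that their values $f(x^k)$ lie in an interval of length $W$. Then the number of these cuts is at most

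$$C\big(\tau^{-(n-1)/2}+W\tau^{-n/2}\big).$$

**Proof.** It suffices to treat a finite set. Let $V$ be the subspace parallel to the hyperplanes, and let $y^k,q^k$ be the orthogonal projections of $x^k,p^k$ onto $V$. Projection changes $A_{jk}$ by at most $\eta$. Hence, for $j<k$, (4) gives

$$\langle q^j,y^j-y^k\rangle\ge\max\{\tau,d\}-\eta,\qquad \langle q^k,y^k-y^j\rangle\ge-d-\eta.\tag{10}$$

Discard the last index. For all the others, the first inequality shows that $|q^j|\ge\tau/(4R)$.

Put $T=R+L$, and choose $s_k>0$ so that $\xi^k=y^k+s_kq^k$ has norm $T$. Then $L\le s_k|q^k|\le2T$, so

$$1\le s_k\le8RT/\tau.\tag{11}$$

Divide the sphere of radius $T$ in $V$ into at most $C\tau^{-(n-2)/2}$ sets of diameter at most $\sqrt\tau$, and classify the indices by $\xi^k$. For $j<k$ in the same class,

$$\langle s_jq^j-s_kq^k,y^j-y^k\rangle\le\tfrac14|\xi^j-\xi^k|^2\le\tau/4.$$

Together with (10) and $s_j\ge1$, this yields

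$$s_k(d+\eta)\ge s_j\big(\max\{\tau,d\}-\eta-\tau/4\big)\ge\tfrac12s_j\max\{\tau,d\}.$$

Consequently, $s_k\ge s_j/4$ in all cases, and $s_k\ge4s_j$ if $d\le\eta$.

List the members of a class in increasing order. At most $W/\eta$ consecutive pairs have $d>\eta$. By (11), at most $W/\eta+\log_4(8RT/\tau)$ consecutive pairs have $d\le\eta$. The class therefore has at most $C(W/\tau+\tau^{-1/2})$ members. Multiplying by the number of classes gives the assertion. □

**Theorem 5.1.** Assume (i) and (ii), and let $D$ be an intersection of $m\ge1$ halfspaces. Then

$$\#E(\delta)\le Cm\big(\delta^{-(n-1)/2}+\omega(2\delta)\,\delta^{-n/2}\big).\tag{12}$$

In particular, if $n\ge3$, then

$$N(\epsilon)\le Cm\big(1+\kappa(\epsilon)\sqrt\epsilon\big)\,\epsilon^{-(n-1)/2}.\tag{13}$$

For every $n\ge2$, if $\omega(t)\le Ht^\theta$ for all $t>0$, with $0<\theta\le1$, then

$$N(\epsilon)\le Cm(1+H)\,\epsilon^{-\max\{(n-1)/2,\ n/2-\theta\}}.\tag{14}$$

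**Proof.** Since $0\in\operatorname{int}D$, we can write $D=\{x:\langle u^i,x\rangle\le1,\ i=1,\dots,m\}$. Let $b$ be the level at the first iteration in $E(\delta)$. By Lemma 2.1, $g<2\delta$ on $D_b$.

Fix a scale $\tau$ from (9). We show that the number of $k\in E(\delta)$ with $\tau\le\tau_k<2\tau$ is at most

$$Cm\big(\tau^{-(n-1)/2}+\omega(2\delta)\tau^{-n/2}\big).\tag{15}$$

Proposition 3.1 accounts for the constraint cuts. With $W=M$, it also accounts for all cuts when $\tau>1/(16M)$. Suppose, then, that $\tau\le1/(16M)$ and that iteration $k$ makes an objective cut.

We have $0\ne x^k\in D_b$. Let $y=(1+\lambda)x^k$ be the last point of the compact set $D_b$ on the ray through $x^k$. By convexity and (2),

$$2M\tau\ge2\delta>g(y)\ge g(x^k)+\lambda\big(g(x^k)-g(0)\big)\ge-2M\tau+\lambda/2.$$

Hence $\lambda\le8M\tau$. Since $y$ is a boundary point of $D_b$, one of two cases occurs.

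(a) $f(y)=b$. Then $b-8M^2\tau\le f(x^k)\le b$. By Proposition 3.1, there are at most $C\tau^{-(n-1)/2}$ such indices.

(b) $\langle u^i,y\rangle=1$ for some $i$. Then

$$1/2\le1-8M\tau\le\langle u^i,x^k\rangle\le1.$$

Thus $|u^i|\ge1/(2R)$, and $x^k$ lies in a slab of width at most $16MR\tau$ determined by $i$. Divide each such slab into at most $C$ slabs of width at most $\tau/(16L)$. By (8), Lemma 5.1 applies to each of them with $W=\omega(2\delta)$.

This proves (15), and summation over (9) gives (12).

For $\delta\ge\epsilon$, we have $\omega(2\delta)\delta^{-n/2}\le2\kappa(\epsilon)\delta^{-(n-2)/2}$. When $n\ge 3$, the series (6) is therefore dominated by geometric series, and (13) follows. Under the Hölder condition, (12) is at most $Cm(1+H)\delta^{-\max\{(n-1)/2,\ n/2-\theta\}}$ for $\delta\le M$, and (14) follows in the same way. □

The threshold $\theta=1/2$ in (14) bears on Section 6 of Ref. 1, where linearly constrained problems are stabilized by adding a small multiple of $|x|^2+1$ to $g$.

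**Corollary 5.1.** If $D$ is polyhedral, $g$ is strongly convex, and P is stable, then $N(\epsilon)=O(\epsilon^{-(n-1)/2})$, with a constant depending on the problem.

**Proof.** By stability, there are $y^i\in D$ with $g(y^i)>0$ and $f(y^i)\to\alpha$. The level sets of $f$ on $D$ are bounded, because the nonempty set $D_{\alpha_1}$ is bounded. So we may assume that $y^i$ tends to an optimal solution $\bar x$. We have $g(\bar x)=0$, since otherwise a small step toward the origin would improve $\bar x$.

We may also assume that $v^i=(y^i-\bar x)/|y^i-\bar x|$ tends to a vector $v$. Since $D$ is polyhedral, $\bar x+sv\in D$ for small $s>0$. For fixed $s>0$ and large $i$, convexity gives $g(\bar x+sv^i)>0$. Hence $g'(\bar x;v)\ge0$, and strong convexity yields $g(\bar x+sv)\ge\mu s^2$ for some $\mu>0$. As $f(\bar x+sv)\le\alpha+O(s)$, we obtain $\omega(t)=O(\sqrt t)$. Now apply (14). □

## 6. A Family of Slow Problems

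The lower bounds will not depend on the particular cuts of Algorithm 2.1.

**Definition 6.1.** A *run with free cuts* is a run of Algorithm 2.1 in which $\{l_k\le0\}$ may be replaced by any closed halfspace containing $D_{\alpha_{k+1}}$.

Every ordinary run is of this kind. In any such run, $\alpha\le\alpha_{k+1}\le\alpha_k$ and $D_{\alpha_k}\subset S_k$.

Our problems are built from three ingredients:

- a number $\rho\in(0,1]$;
- a finite set $U$ of unit vectors, with mutual distances at least $\rho$, which contains the $2n$ signed coordinate vectors;
- a convex nondecreasing function $\psi:R\to R$, with Lipschitz constant at most $1/10$, such that $\psi(0)=0$ and $\psi(s)>0$ for $s>0$.

Put $\sigma=\rho^2/128$, $a=1+\sigma$, and $\gamma(x)=\max_{u\in U}\langle u,x\rangle$. Define

$$h(x)=\gamma(x)-1,\qquad f(x)=\max\{|x|,\ a\gamma(x)\},\qquad g(x)=\gamma(x)-1+\psi(|x|-a).\tag{16}$$

These functions are convex, and $G$ is bounded. The set $D$ is a polytope circumscribed about the unit ball and contained in the cube $[-1,1]^n$. For $a\le\ell\le a+2\sigma$, let

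$$\Sigma(\ell)=\bigcup_{u\in U}\big\{u+y:\ y\perp u,\ |y|^2=\ell^2-1\big\}.$$

This is a union of $\#U$ spheres of dimension $n-2$. Their radii lie between $\rho/8$ and $\rho/4$, so their mutual distances are at least $\rho/2$.

**Lemma 6.1.** On $\Sigma(\ell)$, we have $\gamma=1$, $f=\ell$, and $g=\psi(\ell-a)$. Problem (16) is stable and has optimal value $\alpha=a$. There is a starting point with $\alpha_1=a+\sigma$. With this starting point,

$$\omega(t)=\min\{\psi^{-1}(t),\sigma\},\qquad t>0.\tag{17}$$

If $S_1$ is $D$ or $[-1,1]^n$, then (i) and (ii) hold with $R=2\sqrt n$ and $L=2$.

**Proof.** Let $u+y\in\Sigma(\ell)$ and $v\in U\setminus\{u\}$. Put $s=|u-v|\ge\rho$. Then

$$\langle v,u+y\rangle=1-s^2/2+\langle v-u,y\rangle\le1-s^2/2+s\rho/4<1.$$

Thus $\gamma(u+y)=1$, and the values of $f$ and $g$ follow.

A feasible point has either $\gamma(x)=1$ or $\psi(|x|-a)>0$. In both cases $f(x)\ge a$, and equality holds on $\Sigma(a)$. A feasible point of $\mathrm P_t$, $t>0$, has $|x|\ge a+\psi^{-1}(t)$. If $\psi^{-1}(t)\le2\sigma$, this value of $f$ is attained on $\Sigma(a+\psi^{-1}(t))$. This proves stability and (17).

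For the starting point, note that $\ell=(a+\sigma)/(1-\psi(\sigma))$ lies in $[a,a+2\sigma]$, because $\psi(\sigma)\le\sigma/10$. For $y\in\Sigma(\ell)$, the point $\bar x^1=(1-\psi(\sigma))y$ belongs to $D$ and has $g(\bar x^1)=0$, $f(\bar x^1)=a+\sigma$. The last assertion is immediate from (16). □

For the rest of this section, consider any run with free cuts from this starting point, with $S_1=D$. Write $\beta_k=\alpha_k-a$. The next lemma says that the level can fall only when the boundary of $D$ has already been trimmed almost down to the new level.

**Lemma 6.2.** For all $k$, we have $\beta_k>0$ and $e_k\ge\psi(\beta_k)$. If $\beta_{k+1}<\beta_k$, then

$$|y|\le\alpha_{k+1}+3\psi(\beta_{k+1}),\qquad\text{for all }y\in S_k\cap\partial D.\tag{18}$$

**Proof.** We use induction, starting from $\beta_1=\sigma$. Suppose that $\beta_k>0$, and put $\zeta=|z^k|-a$. Since $\Sigma(\alpha_k)\subset S_k\subset D$,

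$$0<\psi(\beta_k)\le e_k\le\psi(\zeta).$$

Hence $\zeta\ge\beta_k$ and $|z^k|>a\ge a\gamma(z^k)$. By homogeneity, $f(x^k)=|x^k|$.

If the level does not fall, there is nothing more to prove. If it falls, then $g(x^k)=0$ and $|x^k|=\alpha_{k+1}\le2$. Convexity of $g$ gives $0\le(1-\tau_k)e_k-\tau_k$, whence

$$|z^k|=\frac{\alpha_{k+1}}{1-\tau_k}\le\alpha_{k+1}(1+e_k)\le\alpha_{k+1}+2\psi(\zeta).$$

By the Lipschitz condition on $\psi$,

$$\zeta-\beta_{k+1}\le2\psi(\beta_{k+1})+(\zeta-\beta_{k+1})/5.$$

Therefore $\zeta\le\beta_{k+1}+3\psi(\beta_{k+1})$. Since $\zeta>0$, this excludes $\beta_{k+1}=0$.

Finally, if $y\in S_k\cap\partial D$, then $\psi(|y|-a)=g(y)\le e_k\le\psi(\zeta)$. Thus $|y|-a\le\zeta$, which proves (18). □

**Proposition 6.1.** For every $\beta\in(0,\sigma]$, the number of iterations with $\beta_k>\beta/2$ is at least

$$c\,(\#U)\,\rho^{\,n-2}\,\beta\,\psi(\beta)^{-n/2},\tag{19}$$

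where $c$ depends only on $n$. At these iterations, $e_k>\psi(\beta/2)$.

**Proof.** Lemma 6.2 gives the last assertion and shows that the run is infinite. We may therefore assume that $\beta_k\le\beta/2$ eventually.

Put $\eta=4\psi(\beta)$, so that $\eta\le\beta/2\le\rho^2/256$. Fix $b\in[\beta/2+\eta,\ \beta]$, and put $\ell=a+b$. Let $k$ be the first index with $\beta_{k+1}\le b-\eta$. The level falls at iteration $k$. By (18), all points of $S_k\cap\partial D$ have norm less than $\ell$. So every point of $\Sigma(\ell)$ violates a cut made at some iteration $j<k$.

Consider a cut $j<k$ that is violated somewhere on $\Sigma(\ell)$. Then

$$b-\eta<\beta_{j+1}<b.\tag{20}$$

The first inequality follows from the choice of $k$. The second holds because otherwise $\Sigma(\ell)\subset D_{\alpha_{j+1}}$.

If $y,y'\in\Sigma(\ell)$ both violate this cut, so does their midpoint $\bar y$. Since $\bar y\in D$, we must have $f(\bar y)>\alpha_{j+1}$. As $a\gamma(\bar y)\le a<\alpha_{j+1}$, this means $|\bar y|>\alpha_{j+1}>\ell-\eta$. Hence

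$$|y-y'|^2=4(\ell^2-|\bar y|^2)\le8\ell\eta\le9\eta.$$

Thus, each cut removes from $\Sigma(\ell)$ a set of diameter at most $3\sqrt\eta<\rho/2$. Such a set meets only one of the $\#U$ spheres. Since their radii are at least $\rho/8$, a comparison of $(n-2)$-dimensional measures shows that at least

$$c\,(\#U)\,(\rho/\sqrt\eta)^{n-2}$$

indices $j$ satisfy (20).

The interval $(\beta/2,\beta)$ contains at least $\beta/(4\eta)$ disjoint intervals $(b-\eta,b)$. They yield disjoint sets of indices $j$, all with $\beta_j\ge\beta_{j+1}>\beta/2$. This proves (19). □

## 7. Sharpness of the Bounds

In this section, all problems are stable and satisfy (i) and (ii) with $R=2\sqrt n$, $L=2$. We first record the classical example for the case of a fixed level.

**Example 7.1.** Let $D=S_1=[-2,2]^n$, with $h(x)=\max_i|x_i|/2-1$, and let $f(x)=|x|$, $g(x)=|x|-1$. Then $\alpha_1=\alpha=1$ and $\omega=0$. If $e_k<\epsilon$, the polytope $S_k$ contains the unit ball and misses the sphere of radius $1+\epsilon$. Each of its constraints removes from that sphere a set of diameter $O(\sqrt\epsilon)$. Hence $N(\epsilon)\ge c\epsilon^{-(n-1)/2}$ for small $\epsilon$, in every run with free cuts.

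We can now show that the factors depending on $\kappa$ in (7) and (13) are also necessary.

**Theorem 7.1.** Let $\epsilon>0$ and $10\le K\le1/(256\epsilon)$.

(a) There is a problem with $D$ a polytope and $\omega(t)=\min\{Kt,2K\epsilon\}$, hence $\kappa(\epsilon)=K$, with the following property. Every run with free cuts from $S_1=D$ has $e_k>\epsilon$ and $\alpha_k-\alpha>K\epsilon$ during at least

$$c\sqrt K\,\epsilon^{-(n-1)/2}$$

iterations. The same is true of some ordinary run of Algorithm 2.1 from $S_1=[-1,1]^n$.

(b) There is a problem with $D=S_1=[-1,1]^n$ and $\kappa(\epsilon)=K$ for which every run with free cuts has

$$N(\epsilon)\ge cK\epsilon^{-(n-2)/2}.$$

**Proof.** In both parts, take $\psi(s)=s/K$ and $\beta=2K\epsilon$. Then $\psi(\beta)=2\epsilon$ and $\psi(\beta/2)=\epsilon$. The statements about $\omega$ and $\kappa$ will follow from (17).

(a) Take $\rho=16\sqrt{K\epsilon}\le1$, so that $\sigma=\beta$. Construct $U$ by farthest-point insertion (cf. Ref. 13). Start from the signed coordinate vectors, and add a point of the unit sphere farthest from those already chosen, as long as its distance from them is at least $\rho$. At the end, the balls of radius $\rho$ about $U$ cover the sphere, so $\#U\ge c\rho^{-(n-1)}$. The bound (19) becomes

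$$c\rho^{-1}K\epsilon\cdot\epsilon^{-n/2}=c'\sqrt K\,\epsilon^{-(n-1)/2}.$$

This proves the assertion for $S_1=D$.

Now let $S_1=[-1,1]^n$. We show that Algorithm 2.1 can generate the remaining facets of $D$, in the order of insertion, without changing the level. Suppose that $\alpha_k=\alpha_1$ and

$$S_k=\{x:\langle v,x\rangle\le1,\ v\in U'\},$$

where $U'$ is an initial part of $U$. Let $u$ be the next vector inserted. The extent of $S_k$ in a unit direction $v$ is $1/(1-\operatorname{dist}(v,U')^2/2)$. Hence a point of largest norm in $S_k$ lies on the ray through $u$. Also,

$$g(x)\le|x|-1+\psi(|x|-a),$$

with equality on that ray. So this point may be taken as $z^k$.

Since $f(u)=a<\alpha_1$ and $g(u)=\psi(-\sigma)<0$, we get $x^k=su$ with $s>1$. Thus $x^k\notin D$ and $\partial h(x^k)=\{u\}$. The cut is $\langle u,x\rangle\le1$, and the level is unchanged. After finitely many such steps, $S_k=D$, and the first assertion applies to the rest of the run.

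(b) Let $U$ consist of the signed coordinate vectors, and take $\rho=1$. Then $\beta\le\sigma=1/128$, and (19) gives the assertion. □

Part (a) shows that (7) is exact up to a constant factor. Part (b) and Example 7.1 do the same for (13), with $m=2n$ and small $\epsilon$. Since $1\le\kappa(\epsilon)\le M/\epsilon$ for $\epsilon\le M$, the range of $K$ covers all possible orders of magnitude.

**Theorem 7.2.** Let $0<\theta\le1$. The following statements hold for every run of Algorithm 2.1 from $S_1=D$ and the starting points specified above.

(a) For each sufficiently small $\epsilon$, there is a problem with $\omega(t)\le20t^\theta$ on which $e_k>\epsilon$ and $\alpha_k-\alpha>\epsilon^\theta$ during at least $c\epsilon^{-(n-\theta)/2}$ iterations. Thus, both Hölder rates in Corollary 4.1 are exact in the worst case.

(b) There is a single problem, with $D$ a cube and $\omega(t)=O(t^\theta)$, such that

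$$N(\epsilon)\ge c_\theta\,\epsilon^{-\max\{(n-1)/2,\ n/2-\theta\}}$$

for all sufficiently small $\epsilon$, where $c_\theta>0$ depends only on $n$ and $\theta$.

(c) There is a single stable problem, with $D$ a cube, such that $N(\epsilon)=\epsilon^{-n/2+o(1)}$ as $\epsilon\to0$.

**Proof.** (a) Apply Theorem 7.1(a) with $K=10\epsilon^{\theta-1}$, and note that

$$\min\{Kt,2K\epsilon\}\le K(2\epsilon)^{1-\theta}t^\theta\le20t^\theta.$$

For (b) and (c), let $U$ consist of the signed coordinate vectors, and let $\rho=1$. For any fixed $\psi$ and all small $\epsilon$, Proposition 6.1 gives

$$N(\epsilon)\ge c\,\beta\,\psi(\beta)^{-n/2},\qquad \beta=2\psi^{-1}(\epsilon).\tag{21}$$

We specify $\psi$ on an interval $(0,s_0]$. It is extended by zero to the left and by its tangent to the right.

(b) For $\theta\ge1/2$, use Example 7.1. For $\theta<1/2$, take $\psi(s)=(\theta/10)s^{1/\theta}$ on $(0,1]$. Then $\omega(t)\le(10t/\theta)^\theta$ and $\psi(\beta)=2^{1/\theta}\epsilon$. So (21) gives $N(\epsilon)\ge c_\theta\epsilon^{\theta-n/2}$.

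(c) Take $\psi(s)=\exp(-\ln^2s)$. For small $s_0$, this function is convex and increasing on $(0,s_0]$, with derivative at most $1/10$. Now

$$\beta=2\exp\big(-\sqrt{\ln(1/\epsilon)}\big)=\epsilon^{o(1)},\qquad \psi(\beta)=\epsilon^{1-o(1)}.$$

The assertion follows from (21) and Corollary 4.1. □

**Remark 7.1.** By Theorem 7.1, no better choice of the new cut can remove the factor $\sqrt\kappa$. For $n\ge3$, it can be removed by revising the *old* cuts, as is done in level methods for convex minimization (Ref. 14). Suppose that, in $S_k$, each earlier objective cut is replaced by

$$f(x^j)+\langle p^j,x-x^j\rangle\le\alpha_k.$$

Relations (1)–(3) remain valid. For objective cuts $j<k$, the proof of Lemma 2.2 now gives $A_{jk}\ge\tau_k+f(x^j)-\alpha_k$, and hence

$$A_{jk}+A_{kj}\ge\tau_k-(\alpha_k-\alpha_{k+1}).$$

At most $4M^2/\delta$ iterations lower the level by more than $\delta/(4M)$. Any two of the other objective cuts in $E(\delta)$ that belong to the same scale (9) satisfy $A_{jk}+A_{kj}\ge3\tau/4$. They therefore lie in different classes of Lemma 3.1, applied with $q^k=p^k$. Consequently,

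$$N(\epsilon)\le C\big(\epsilon^{-(n-1)/2}+\epsilon^{-1}\big).$$

The price is that consecutive polytopes no longer differ by a single constraint, so the vertex update of Ref. 1, Remark 7.2, does not apply directly.

## 8. Conclusions

Stability was introduced in Ref. 1 to guarantee that the algorithm converges to the right value. We have shown that it also determines the worst-case speed. Compared with convex maximization, the number of iterations grows by the square root of the condition number. On the Hölder scale, the two worst-case orders coincide exactly when $\theta=1$ for general convex constraints, and exactly when $\theta\ge1/2$ for a bounded number of linear constraints. In the absence of a Hölder estimate, a stable problem over a cube in $R^n$ can have the exponent $n/2$ of convex maximization in $R^{n+1}$.

Three points remain open. First, the problem in Theorem 7.2(a) depends on $\epsilon$, and we have not shown that a single problem attains the exponent $(n-\theta)/2$ for $0<\theta<1$. Second, we do not claim that the dependence on $m$ in Theorem 5.1 is best possible. Third, our lower bounds use the fact that incumbents arise only from the line search toward $z^k$. They do not cover methods that run a local descent from each new incumbent.
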